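# Limits of the inconsistency regime: A link dichotomy for Gaussian missing data models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many confounders can be tolerated when estimating the mean of an outcome that is missing at random. We use the linear-GLM model of Celentano and Wainwright, with Gaussian covariates and noise, a known smooth increasing link, and bounded but non-sparse coefficients. The answer depends on a symmetry of the link. If the link satisfies a detailed balance identity, as the logistic link does, then the minimax error has order $\min\{1,n^{-1/2}+\sqrt p/n\}$ for known covariance, and $\max\{1,n-p\}^{-1/2}$ for unknown, unrestricted covariance. For every other link, an estimator that discards the covariates is consistent uniformly over all dimensions and covariances. It is $\sqrt n$-consistent when the confounding is bounded away from zero. For links with five bounded derivatives and at most exponential decay, no estimator improves on the smaller of the logistic rate and $n^{-1/10}$, and a probit link with a positive floor attains this bound. For independent sub-Gaussian covariates with known covariance, consistency is possible exactly when $p=o(n^2)$ for the first class of links, and exactly when $\log p=o(n)$ for the second. The dichotomy uses the noise assumption: with Gaussian covariates and an unknown noise law, every link has the logistic rate.

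## 1 Introduction

A target parameter can sometimes be estimated well even though its nuisance components cannot. We study the limits of this phenomenon for a mean with data missing at random. The data are $n$ independent copies of $(x,a,ay)$, with covariates $x\in\mathbb R^p$, a response indicator $a\in\{0,1\}$, and an outcome $y$ that is independent of $a$ given $x$. The target is $\mu=\mathbb E[y]$.

### 1.1 Beyond proportional asymptotics

Celentano and Wainwright [CW23] consider a linear outcome model and a generalized linear propensity model. In whitened coordinates, it reads

$$
x=\mu_x+\Sigma^{1/2}z,\qquad y=\mu+\langle\theta,z\rangle+\sigma\epsilon,\qquad \mathbb P(a=1\mid x,y)=\pi(\eta),\quad \eta=m+\langle\beta,z\rangle. \tag{1}
$$

Here $z\sim N(0,I_p)$ and $\epsilon\sim N(0,1)$ are independent, and the link $\pi$ is known. When $p\asymp n$, neither $\theta$ nor $\beta$ can be estimated consistently. They show that $\mu$ can be, provided that $\Sigma$ is known.

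Their discussion asks for minimax lower bounds that reflect what is known about $\Sigma$, and whether these have a phase transition at $n=p$. It also anticipates an extension to independent sub-Gaussian coordinates. We address these questions for known and for unrestricted $\Sigma$, without any relation between $n$ and $p$.

#### 1.1.1 An estimator that ignores the covariates

The simulations in [CW23] use the link $\pi=\frac1{10}+\frac9{10}\operatorname{logit}^{-1}$. Let $G\sim N(0,1)$, and write

$$
v=\operatorname{Var}(y),\qquad \gamma=\|\beta\|,\qquad \rho=\langle\theta,\beta\rangle,\qquad H_\gamma(u)=\mathbb E\,\pi(u+\gamma G).
$$

Exponential tilting of the Gaussian pair $(y,\eta)$ gives

$$
\mathbb E[ae^{ty}]=e^{\mu t+vt^2/2}\,H_\gamma(m+\rho t). \tag{2}
$$

For this link, the last factor lies in $[\frac1{10},1]$. Consider the statistic

$$
\frac1{2t}\log\frac{\sum_i a_ie^{ty_i}}{\sum_i a_ie^{-ty_i}}.
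$$

Its population version is within $(\log 10)/(2t)$ of $\mu$, and each sum has relative variance at most $100e^{vt^2}/n$. If $v$ is bounded and $t$ is a small multiple of $\sqrt{\log n}$, the statistic is consistent for every $p$ and every $\Sigma$.

For the ordinary logistic link, we show that no estimator has this property. The difference is explained by the following symmetry.

**Definition 1.** A link is *balanced* if there are $\lambda>0$ and $\eta_0\in\mathbb R$ such that

$$
\pi(\eta_0+u)=e^{\lambda u}\,\pi(\eta_0-u)\qquad\text{for all }u\in\mathbb R. \tag{3}
$$

This is the detailed balance identity for acceptance probabilities in Markov chain Monte Carlo [Has70]. The logistic link satisfies it with $(\lambda,\eta_0)=(1,0)$. The probit link, the complementary log-log link and links bounded away from zero do not.

#### 1.1.2 The boundary of consistency

Assume Gaussian noise, a fixed smooth increasing link and bounded parameters, as specified in Section 3.1. We prove that uniformly consistent estimation of $\mu$ is possible if and only if the condition in the table holds.

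| Covariates | Balanced link | Any other link |
|---|---|---|
| Gaussian, $\Sigma$ known | $p=o(n^2)$ | no condition |
| Gaussian, $\Sigma$ unknown and unrestricted | $n-p\to\infty$ | no condition |
| Independent sub-Gaussian $z_j$, $\Sigma$ known | $p=o(n^2)$ | $\log p=o(n)$ |

In the first two rows, we also find the minimax rate, up to constants and for all $(n,p)$, for balanced links and for the probit link with or without a floor.

### 1.2 Related literature

When least squares can be fit to the respondents, $\sqrt n$-consistent estimators are analyzed in [Yad22, JMSS22]. The strongest guarantees we know for model (1) with $p>n$ are due to Chen, Liu and Mukherjee [CLM24]. They obtain $\sqrt n$-consistent and asymptotically normal moment estimators for $p\asymp n$ and known $\Sigma$. They also give extensions to unknown $\Sigma$ when $p<cn$, and to independent covariates with delocalized coefficients. Our moment estimator is a variant of theirs, and serves to match our lower bounds.

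The rate $\sqrt p/n$, and the second-moment method behind it, are familiar from the study of signal strength in linear regression [ITV10, Dic14, VG18, KV18]. For that problem, Verzelen and Gassiat [VG18] prove inconsistency with unknown $\Sigma$ when $p\ge n^{1+c}$. The table shows that the analogous lower bounds for $\mu$ are false unless the link is balanced.

Discarding the covariates produces a selection model in the tradition of Heckman [Hec79]. The closest earlier work is by Miao, Ding and Geng [MDG16], who study a normal outcome selected through a known link. They prove identifiability when the lower tail of the link is not exponential, and exhibit a sign ambiguity for the logistic link. Our identification proof starts from their tail comparison, and our mirror pairs generalize their example. In our setting, the link is smoothed by an unknown amount, and the condition we obtain is necessary and sufficient.

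The rate $n^{-1/6}$ is classical in Gaussian selection models with singular information [RCBR00]. Song [Son26] proves uniform minimax results for slopes in a fixed-dimensional model of this kind. Ma et al. [MVB+24] obtain logarithmic rates for a Gaussian mean under unknown bounded selection, the phenomenon behind Section 1.1.1.

### 1.3 Outline of paper

Section 2 defines the estimators, and Section 3 states the results. Section 4 constructs the hard instances. Section 5 gives the main proofs, and Section 6 discusses what remains open. The appendices contain the remaining proofs.

### 1.4 Notation

Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the link and on the bound $B$ of Assumption A, unless stated otherwise. The standard normal density and distribution function are $\phi$ and $\Phi$. The variable $G$ is always standard normal and independent of everything else.

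## 2 Estimation in arbitrary dimension

### 2.1 High-level overview

The law of $(y,\eta)$ is determined by $\psi=(\mu,v,m,\gamma,\rho)$. Under our assumptions, this vector lies in the compact set

$$
\Psi=\{|\mu|,|m|\le B,\ \ B^{-2}\le v\le 2B^2,\ \ 0\le\gamma\le B,\ \ \rho^2\le(v-B^{-2})\gamma^2\}.
$$

Both of our procedures estimate some moments, find the point of $\Psi$ that fits them best, and report its first coordinate.

### 2.2 Two classes of procedures

**The covariate-free estimator.** Define two elements of $\ell^2$:

$$
T(\psi)=\Big(\frac{\mathbb E[ay^k]}{k!}\Big)_{k\ge0},\qquad \widehat T=\frac1n\sum_{i=1}^n\Big(\frac{a_iy_i^k}{k!}\Big)_{k\ge0}.
$$

The map $T$ is continuous by dominated convergence. Let $\widehat\psi$ be a measurable minimizer of $\|\widehat T-T(\cdot)\|$ over $\Psi$, and let $\widehat\mu_{\rm free}$ be its first coordinate. Then

$$
\mathbb E\|T(\widehat\psi)-T(\psi)\|^2\le4\,\mathbb E\|\widehat T-T(\psi)\|^2\le\frac{4\,\mathbb E e^{2|y|}}n\lesssim\frac1n. \tag{4}
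$$

**The moment estimator.** Let $f_1=a$, $f_2=ay$ and $g_j=\mathbb E[zf_j]$. Write $H,H',H''$ for $H_\gamma$ and its derivatives at $m$. Stein's lemma gives

$$
\mathbb Ef_1=H,\quad \mathbb Ef_2=\mu H+\rho H',\quad g_1=H'\beta,\quad g_2=H\theta+(\mu H'+\rho H'')\beta. \tag{5}
$$

Hence $K=(\mathbb Ef_1,\ \mathbb Ef_2,\ \|g_1\|^2,\ \langle g_1,g_2\rangle)$ is a continuous function of $\psi$. We estimate its first two entries by sample means, and the inner products as follows.

- *Known $\Sigma$.* Split the units into disjoint pairs $(i,i')$. Each pair gives the unbiased estimate $\frac12\Sigma^{-1/2}(x_i-x_{i'})(f_{j,i}-f_{j,i'})$ of $g_j$. Average these over each half of the pairs, and take inner products across the halves.
- *Unknown $\Sigma$, with $d=n-p-1\ge1$.* Let $P$ project onto the orthogonal complement of the constant vector and the columns of the design. Estimate $\langle g_j,g_k\rangle$ by the sample covariance of $f_j$ and $f_k$, minus $\mathbf f_j^\top P\mathbf f_k/d$, where $\mathbf f_j=(f_{j,i})_{i\le n}$.

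Let $\widehat\mu_{\rm mom}$ be the first coordinate of a minimizer of $\|\widehat K-K(\cdot)\|$ over $\Psi$. Set it to zero if $\widehat K$ is undefined.

## 3 Theoretical guarantees

### 3.1 Assumptions

**Assumption A.**

(a) The link $\pi:\mathbb R\to(0,1)$ is known and does not vary with $(n,p)$. It is twice differentiable, $\pi'>0$, and $\pi'$ and $\pi''$ are bounded.

(b) We have $|\mu|,|m|,\|\theta\|,\|\beta\|\le B$ and $\sigma\in[1/B,B]$. The constant $B$ is known, and is at least a threshold $B_0(\pi)\ge4$.

(c) The mean $\mu_x$ is unknown, and $\Sigma$ is any positive definite matrix.

These are essentially the model conditions of Assumption A1 in [CW23], without its restrictions on $n/p$, $\mu_x$ and the tails of $\pi$. The threshold $B_0$ only ensures that the parameter set contains our hard instances, all of which have $\mu_x=0$.

Let $R(n,p)=\inf_{\widehat\mu}\sup\mathbb E|\widehat\mu-\mu|$ be the minimax risk over models (1) satisfying Assumption A. We treat known and unknown covariance together by setting

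$$
\delta(n,p)=\begin{cases}\min\{1,\ n^{-1/2}+\sqrt p/n\}&\text{if $\Sigma$ is known},\\[2pt] \max\{1,\ n-p\}^{-1/2}&\text{if $\Sigma$ is unknown}.\end{cases}
$$

### 3.2 The dichotomy

**Theorem 1.** *Under Assumption A, the following statements hold with known or unknown covariance.*

*(a) For every link and all $(n,p)$, we have $\mathbb E|\widehat\mu_{\rm mom}-\mu|\lesssim\delta(n,p)$.*

*(b) If $\pi$ is balanced, then $R(n,p)\asymp\delta(n,p)$ for all $(n,p)$.*

*(c) If $\pi$ is not balanced, then $\sup\mathbb E|\widehat\mu_{\rm free}-\mu|\to0$ as $n\to\infty$, where the supremum includes all $p$ and $\Sigma$. Moreover, for each $\rho_0>0$,*

$$
\mathbb E|\widehat\mu_{\rm free}-\mu|\le C(\rho_0)\,n^{-1/2}\qquad\text{whenever }|\rho|\ge\rho_0.
$$

For the logistic link with unknown covariance, there is thus a phase transition at $p=n$. Its location is set by the total number of units, although least squares already fails when $p$ exceeds the number of respondents.

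For unbalanced links, part (c) removes both the dimension restriction and the knowledge of $\Sigma$ from the consistency guarantee of [CW23]. Their simulations have $\rho=1$, so in that setting the parametric rate is attainable without the covariates.

### 3.3 The best possible rate

We next quantify how much an unbalanced link can help in the worst case. The answer involves the tail condition

$$
\pi(-u)\ge ce^{-Cu}\qquad\text{for all }u\ge0, \tag{6}
$$

which is part of Assumption A1(d) in [CW23].

**Theorem 2.** *Suppose that Assumption A holds and that $\pi$ has five bounded derivatives. The following statements hold for all $(n,p)$, with known or unknown covariance.*

*(a) If $\pi$ satisfies (6), then $R(n,p)\gtrsim\min\{\delta(n,p),n^{-1/10}\}$. This order is attained for every link $\pi=\pi_-+(\pi_+-\pi_-)\Phi$ with $0<\pi_-<\pi_+\le1$.*

*(b) Without (6), we still have $R(n,p)\gtrsim\min\{\delta(n,p),n^{-1/6}\}$. This order is attained for $\pi=\Phi$.*

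Consider a probit link with a floor, as in part (a). With known covariance, the rate is $n^{-1/2}$ for $p\le n$, then $\sqrt p/n$ up to $p=n^{9/5}$, and $n^{-1/10}$ thereafter. With unknown covariance, it is $(n-p)^{-1/2}$ until $n-p=n^{1/5}$, and $n^{-1/10}$ thereafter. The transition at $p=n$ is still present, but it now separates two polynomial rates.

**Remark 1.** The uniform convergence in Theorem 1(c) need not be polynomial. If $\pi$ agrees with the logistic link on $[-1,1]$, then $R(n,p)\gtrsim\min\{\delta(n,p),1/\log(2n)\}$, even when $\pi$ is bounded away from zero.

### 3.4 Relaxing Gaussianity

The dichotomy persists for non-Gaussian covariates. Let $R_{\rm ind}(n,p)$ be the minimax risk when $\Sigma$ is known and $z$ has independent coordinates, with unknown laws satisfying

$$
\mathbb Ez_j=0,\qquad \mathbb Ez_j^2=1,\qquad \mathbb Ee^{z_j^2/B^2}\le2. \tag{7}
$$

The noise remains Gaussian. The coefficients need not be sparse or delocalized.

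**Theorem 3.** *Let Assumption A hold, and let $p=p_n$ be any sequence. If $\pi$ is balanced, then $R_{\rm ind}(n,p)\to0$ if and only if $p=o(n^2)$. Otherwise, $R_{\rm ind}(n,p)\to0$ if and only if $\log p=o(n)$.*

The estimator finds the strong confounders and stratifies on them. The weak confounders cannot be found, but their combined effect is nearly Gaussian.

In contrast, the dichotomy disappears if the shape of the noise is unknown.

**Proposition 1.** *Let Assumption A hold with Gaussian covariates, but allow $\epsilon$ to have any law with mean zero, variance one and $\mathbb E\epsilon^4\le B$. Then the minimax risk has order $\delta(n,p)$ for every link.*

## 4 Explicit constructions of hard instances

Taking $\theta=\beta=0$ gives the parametric bound $R\gtrsim n^{-1/2}$. When $p<n/2$, this is of order $\delta$. We may therefore assume $p\ge n/2$ in all lower bounds involving $\delta$. When $\Sigma$ is known, we take $\Sigma=I_p$.

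### 4.1 Hiding a confounder

A *one-factor model of strength $\tau$* has a scalar confounder $s$ satisfying (7). Given $s$, the variables $a$ and $y$ are independent, with

$$
\mathbb P(a=1\mid s)=\pi(m+\tau_1s),\qquad y\mid s\sim N(\mu+\tau_2s,\sigma^2).
$$

Here $|\tau_1|,|\tau_2|\le\tau$, $|\mu|,|m|\le B$ and $\sigma\in[\frac12,1]$. We call the model Gaussian if $s\sim N(0,1)$, and write $Q$ for the law of $o=(a,ay)$.

**Lemma 1.** *Let $p\ge n/2$. There is a law $\mathsf N$ for the design matrix with the following property. For every Gaussian one-factor model with $\tau^2\le c\,\delta(n,p)$, there is a prior on models satisfying Assumption A, all with mean $\mu$, under which the law of the data is within total variation $1/8$ of $Q^{\otimes n}\otimes\mathsf N$. The law $\mathsf N$ is the standard Gaussian design if $\Sigma$ is known, and a mixture of centered Gaussian designs otherwise.*

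The proof is in Appendix B. Given this lemma, it remains to find two one-factor models with different means and nearly the same $Q$.

### 4.2 Mirror pairs

Fix a small $\tau$ and a point $u_0$ with $|u_0|\le B-1$. Put $\gamma_*^2=\tau^2-\tau^4$ and $\ell=\log H_{\gamma_*}$. Since $\pi'>0$, we have $\ell'(u_0)\asymp1$. Define two Gaussian one-factor models by

$$
\tau_1=\tau,\quad \tau_2=\pm\tau,\quad \sigma^2=1-\tau^2,\quad \mu_\pm=\mp\tau^2\ell'(u_0),\quad m=u_0-\tau^4\ell'(u_0),
$$

and let $F(t)=\exp\{[\ell(u_0+t)-t\ell'(u_0)]/2\}$.

**Lemma 2.** *If $\tau^2\le c\,\delta(n,p)$ and*

$$
h^2:=\mathbb E\big(F(\tau^2G)-F(-\tau^2G)\big)^2\le\frac1{4n},
$$

*then $R(n,p)\gtrsim\tau^2$.*

*Proof.* In the two models, $y\sim N(\mu_\pm,1)$ and $\eta\mid y\sim N(u_0\pm\tau^2y,\gamma_*^2)$. On $\{a=1\}$, the law $Q_\pm$ therefore has density

$$
\phi(y-\mu_\pm)\,e^{\ell(u_0\pm\tau^2y)}=e^{-\mu_\pm^2/2}\,\phi(y)\,F(\pm\tau^2y)^2.
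$$

These two functions are mirror images, so the masses at $a=0$ agree. It follows that $\int(\sqrt{dQ_+}-\sqrt{dQ_-})^2\le h^2$, and that $\mathrm{TV}(Q_+^{\otimes n},Q_-^{\otimes n})\le\sqrt n\,h\le\frac12$. By Lemma 1, the two mixture laws of the full data are within total variation $\frac34$. Le Cam's two-point bound gives $R\ge\frac18|\mu_+-\mu_-|\gtrsim\tau^2$. ∎

### 4.3 Selection as a source of non-Gaussianity

We also use the *basic model*, in which $s\sim N(0,1)$, $\eta=\tau s$ and $y=\tau s+\epsilon$. Its mean is zero, whereas (2) gives

$$
\mathbb E[y\mid a=1]=\tau^2H_\tau'(0)/H_\tau(0)\asymp\tau^2. \tag{8}
$$

Define $m_\tau$ by $\pi(m_\tau)=H_\tau(0)$. As $\tau\to0$, we have $m_\tau\to0$. The conditional density of $s$ given $a=1$ converges to $\phi$ and stays below $C\phi$.

## 5 Proofs

### 5.1 Identification without covariates

For $\lambda>0$, let $k_\lambda(u)=e^{-\lambda u/2}\pi(u)$. Condition (3) says that $k_\lambda$ is symmetric about $\eta_0$. Gaussian tilting gives

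$$
e^{-\lambda u/2}H_\gamma(u)=e^{\lambda^2\gamma^2/8}\,\mathbb E\,k_\lambda(u+\lambda\gamma^2/2+\gamma G). \tag{9}
$$

**Lemma 3.** *If $\pi$ is not balanced and $T(\psi)=T(\tilde\psi)$, then $(\mu,v)=(\tilde\mu,\tilde v)$.*

*Proof.* The entries of $T$ are the Taylor coefficients of the entire function (2). Hence, for all real $t$,

$$
H_\gamma(m+\rho t)=e^{D_1t+D_2t^2}H_{\tilde\gamma}(\tilde m+\tilde\rho t),\qquad D_1=\tilde\mu-\mu,\quad D_2=\tfrac12(\tilde v-v). \tag{10}
$$

Each $H_\gamma$ is strictly increasing, with limit $\pi(\infty)>0$. If $\rho\tilde\rho\ge0$, send $t$ to infinity in a direction along which neither argument decreases. Both $H$ factors then have positive limits, so $D_1=D_2=0$.

It remains to exclude opposite signs. By symmetry, suppose that $\rho>0>\tilde\rho$. We show that $\pi$ is then balanced.

The exponent in (10) is bounded below as $t\to\infty$ and bounded above as $t\to-\infty$, so $D_2=0$. The ratio $H_\gamma(m+\rho t)/H_{\tilde\gamma}(\tilde m+\tilde\rho t)$ is strictly increasing, so $D_1>0$. The same two limits now show that, up to constant factors,

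$$
H_\gamma(u)\asymp\min\{1,e^{\lambda u}\},\qquad H_{\tilde\gamma}(u)\asymp\min\{1,e^{\tilde\lambda u}\},
$$

where $\lambda=D_1/\rho$ and $\tilde\lambda=D_1/|\tilde\rho|$. One of these functions is a Gaussian smoothing of the other. Smoothing preserves such bounds, because a shift by $b$ changes $\min\{1,e^{\lambda u}\}$ by a factor of at most $e^{\lambda|b|}$. Thus $\lambda=\tilde\lambda$ and $\tilde\rho=-\rho$, and (10) becomes

$$
e^{-\lambda u/2}H_\gamma(m+u)=e^{\lambda u/2}H_{\tilde\gamma}(\tilde m-u).
$$

Monotonicity gives $\pi\le2H_\gamma$, so $k_\lambda$ has exponential tails. Let $U$ have density proportional to $k_\lambda$. By (9), the last display implies

$$
U+\gamma G-b\ \overset d=\ -(U+\tilde\gamma G-\tilde b),\qquad b=m+\tfrac{\lambda\gamma^2}2,\quad \tilde b=\tilde m+\tfrac{\lambda\tilde\gamma^2}2.
$$

Comparing variances gives $\gamma=\tilde\gamma$. Cancelling the Gaussian characteristic function gives $U-b\overset d=\tilde b-U$. So $k_\lambda$ is symmetric about $(b+\tilde b)/2$, and $\pi$ is balanced. ∎

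### 5.2 Proof of Theorem 1

Part (a) is proved in Appendix A.

**Part (b).** In Lemma 2, take $u_0=\eta_0-\lambda\gamma_*^2/2$. By (9), the function $e^{-\lambda u/2}H_{\gamma_*}(u)$ is symmetric about $u_0$. Therefore $\ell'(u_0)=\lambda/2$, the function $F$ is even, and $h=0$. Taking $\tau^2=c\delta$ gives $R\gtrsim\delta$.

The same parameters prove Remark 1. Changing the logistic link outside $[-1,1]$ changes each $Q_\pm$ by at most $\mathbb P(|\eta|>1)\le2e^{-1/(8\tau^2)}$ in total variation. For $\tau^2=c\min\{\delta,1/\log(2n)\}$, we still have $\mathrm{TV}(Q_+^{\otimes n},Q_-^{\otimes n})\le\frac12$, and the proof of Lemma 2 applies.

**Part (c), consistency.** By Lemma 3 and compactness,

$$
\sup\{|\mu-\tilde\mu|:\ \psi,\tilde\psi\in\Psi,\ \|T(\psi)-T(\tilde\psi)\|\le e\}\to0\qquad\text{as }e\to0. \tag{11}
$$

Combining this with (4) proves the first claim.

**Part (c), parametric rate.** By (4), it suffices to show that

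$$
|\mu-\tilde\mu|\le C(\rho_0)\|T(\psi)-T(\tilde\psi)\|\qquad\text{for }\psi,\tilde\psi\in\Psi\text{ with }|\rho|\ge\rho_0. \tag{12}
$$

Near such a $\psi$, the pair $(y,\eta)$ has a nondegenerate Gaussian density, so $T$ is smooth. Let $V$ have density proportional to $\pi'$. Then $H_\gamma$ is a fixed affine transform of the distribution function of $V+\gamma G$. Suppose first that $V$ is not Gaussian.

*Injectivity.* Let $T(\psi)=T(\tilde\psi)$ with $\rho\neq0$. Lemma 3 and (10) show that $\tilde\rho$ has the sign of $\rho$, and that

$$
(V+\gamma G-m)/\rho\ \overset d=\ (V+\tilde\gamma G-\tilde m)/\tilde\rho.
$$

If $\rho\ne\tilde\rho$, the characteristic function of $V$ satisfies $\varphi(t)=\varphi(rt)e^{ib_1t+b_2t^2}$ for some $r\in(0,1)$ and real $b_1,b_2$. Iterating gives

$$
\varphi(t)=\exp\Big\{\frac{ib_1t}{1-r}+\frac{b_2t^2}{1-r^2}\Big\},
$$

which would make $V$ Gaussian. So $\rho=\tilde\rho$. Comparing characteristic functions near zero then gives $\psi=\tilde\psi$.

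*Injectivity of the derivative.* Suppose that the derivative of $T$ vanishes in a direction $\dot\psi$. Differentiating (2), and using $\partial_\gamma H_\gamma=\gamma H_\gamma''$, gives

$$
(\dot\mu t+\dot vt^2/2)H_\gamma(u)+(\dot m+\dot\rho t)H_\gamma'(u)+\gamma\dot\gamma H_\gamma''(u)=0,\qquad u=m+\rho t.
$$

As $u\to\infty$, we have $H_\gamma\to\pi(\infty)$, and $H_\gamma',H_\gamma''\to0$ because $\gamma>0$. Hence $\dot v=\dot\mu=0$. If $\dot\gamma\ne0$, the remaining equation makes $\log H_\gamma'$ quadratic. Then $V+\gamma G$, and so $V$, would be Gaussian. Thus $\dot\gamma=0$, and $H_\gamma'>0$ forces $\dot m=\dot\rho=0$.

If (12) failed, there would be convergent sequences with $|\rho_j|\ge\rho_0$ and $\|T(\psi_j)-T(\tilde\psi_j)\|/\|\psi_j-\tilde\psi_j\|\to0$. Their limits coincide by the first property. This contradicts the second.

Now suppose that $V\sim N(u_*,s_*^2)$. With $\pi_\pm=\pi(\pm\infty)$, equation (2) becomes

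$$
\log\mathbb E[ae^{ty}]=\mu t+vt^2/2+\Lambda(w+bt),\qquad \Lambda=\log\{\pi_-+(\pi_+-\pi_-)\Phi\}, \tag{13}
$$

where $(w,b)=(m-u_*,\rho)/\sqrt{s_*^2+\gamma^2}$. So $T$ is a function of $(\mu,v,w,b)$, and it is smooth on $\{b^2<v\}$. It is injective in these coordinates, by Lemma 3 and strict monotonicity of $\Lambda$. Its derivative is injective for $b\ne0$, because $\Lambda'>0$ and $\Lambda'(\infty)=0$. The same compactness argument proves (12). ∎

### 5.3 Proof of Theorem 2

**Lower bounds.** The first five derivatives of $F$ are bounded on $[-1,1]$, uniformly in small $\tau$, and $F(t)\le e^{C|t|}$ everywhere. Moreover, $F'(0)=0$ and $F'''(0)=F(0)\ell'''(u_0)/2$. Taylor's theorem gives

$$
|F(t)-F(-t)|\lesssim\big(|\ell'''(u_0)|\,|t|^3+|t|^5\big)e^{C|t|},
$$

and hence

$$
h\lesssim|\ell'''(u_0)|\,\tau^6+\tau^{10}. \tag{14}
$$

Lemma 2, with $u_0=0$ and $\tau^2=c\min\{\delta,n^{-1/6}\}$, proves the lower bound in part (b).

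Now assume (6). The function $r=(\log\pi)'$ is positive and integrable on $[0,\infty)$. It is not concave, since a positive concave function on $\mathbb R$ is constant. Nor is it convex. Indeed, $r'$ is negative somewhere, so convexity would make $r$ grow at least linearly at $-\infty$. This would give $\pi(-u)\le Ce^{-cu^2}$, contrary to (6).

Thus $(\log\pi)'''$ takes opposite signs at two fixed points. For small $\tau$, so does $\ell'''$, and we choose $u_0$ to be a zero of $\ell'''$ between them. Then $h\lesssim\tau^{10}$, and Lemma 2 applies with $\tau^2=c\min\{\delta,n^{-1/10}\}$.

**Upper bounds.** By Theorem 1(a), it suffices to show that $\widehat\mu_{\rm free}$ has risk $O(n^{-1/10})$ in part (a) and $O(n^{-1/6})$ in part (b). One then uses whichever estimator has the smaller bound.

By (13), the response rate is $e^{\Lambda(w)}$, and the cumulants of $y$ given $a=1$ satisfy

$$
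\kappa_1=\mu+b\Lambda'(w),\qquad \kappa_k=b^k\Lambda^{(k)}(w)\quad(k\ge3).
$$

Let $e=\|T(\psi)-T(\tilde\psi)\|$, which is bounded on $\Psi^2$. The response rates and the first five cumulants differ by $O(e)$. Therefore

$$
|w-\tilde w|\lesssim e,\qquad |\mu-\tilde\mu|\lesssim e+|b-\tilde b|,\qquad |\Lambda^{(k)}(w)|\,|b-\tilde b|^k\lesssim e\quad(k=3,5). \tag{15}
$$

The last bound uses $|b-\tilde b|^k\le2^{k-1}|b^k-\tilde b^k|$ for odd $k$.

For $\pi=\Phi$, we use Sampford's inequality $(\phi/\Phi)''>0$ [Sam53]. It says that $\Lambda'''>0$, so (15) gives $|\mu-\tilde\mu|\lesssim e^{1/3}$.

For $\pi_->0$, we claim that $\Lambda'''$ and $\Lambda^{(5)}$ have no common zero. Write $r=\Lambda'(w)>0$ and $q=w+r$. Then $r'=-rq$ and $q'=1-rq$, so

$$
\Lambda'''=rA,\qquad A=q^2+rq-1,\qquad A'=2q+r-3rq^2-r^2q.
$$

At a zero of $A$, we have $q\ne0$, $rq=1-q^2$ and $q'=q^2$. Substituting these relations gives $qA'=2q^4$ and $A''=4q^4-2q^2$. Consequently,

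$$
\Lambda^{(5)}=r(A''-2qA')=-2rq^2\ne0,
$$

which proves the claim. Since $w$ lies in a compact set, (15) now gives $|\mu-\tilde\mu|\lesssim e^{1/5}$. Both upper bounds follow from (4) and Jensen's inequality. ∎

### 5.4 Proof of Proposition 1

Identity (5) and Appendix A use only the stated moment conditions on $\epsilon$. This gives the upper bound.

For the lower bound, apply Lemma 1 to the basic model with $\tau^2=c\delta$. Compare it with the model in which $\theta=\beta=0$, $m=m_\tau$, the design has law $\mathsf N$, and $y$ has the law of the respondents' outcomes in the basic model. This model is admissible for small $\tau$, since the variance and kurtosis of $y$ tend to $1$ and $3$. Its data have law exactly $Q^{\otimes n}\otimes\mathsf N$. By (8), the two means differ by order $\delta$, and Le Cam's bound completes the proof. ∎

## 6 Discussion

In the Gaussian linear-GLM model, covariates are needed for consistency exactly when the link is balanced. For balanced links, the guarantee of [CW23] extends to $p=o(n^2)$ and no further, and some information about $\Sigma$ is indispensable once $p\ge n$. For other links, neither restriction is needed. Since the covariate-free estimator depends on the noise law, we regard it mainly as a measure of how much the model assumes. Three questions remain.

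- We have not found the worst-case rate for every unbalanced link. For the link simulated in [CW23], with unknown $\Sigma$ and $p\ge n$, we know that it tends to zero and is at least of order $n^{-1/10}$.
- Our hard instances for unknown covariance have large condition numbers, as the assumptions of [CW23] allow. Bounded condition numbers permit polynomial approximation of $\Sigma^{-1}$ [KV18] and lead to a different problem.
- Theorem 3 locates the boundary of consistency for independent covariates, but does not give rates inside it.

## Appendix A. Proof of Theorem 1(a)

By the definition of the minimum distance fit, it suffices to prove the stability bound

$$
|\mu-\tilde\mu|\lesssim\|K(\psi)-K(\tilde\psi)\|\qquad\text{for all }\psi,\tilde\psi\in\Psi, \tag{16}
$$

and that $\mathbb E\|\widehat K-K\|\lesssim\delta$ when $\delta$ is small. For other values of $\delta$, the trivial bound $2B$ suffices.

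### A.1 Stability

Let $\nu=K_2/K_1$ and $D=K_4-\nu K_3$. By (5),

$$
D=\rho HH'\omega,\qquad \mu=\nu-\frac{D}{K_1^2\,\omega},\qquad\text{where }\omega=1+\gamma^2(\log H_\gamma)''(m).
$$

The number $\omega$ is the variance of the density proportional to $\pi(m+\gamma s)\phi(s)$. It is therefore bounded away from zero and Lipschitz in $(m,\gamma)$.

As in the proof of Lemma 1 of [CW23], consider the map

$$
(m,\gamma)\mapsto(K_1,\sqrt{K_3})=\big(\mathbb E\,\pi(m+\gamma G),\ \mathbb E\,G\pi(m+\gamma G)\big).
$$

Its Jacobian is $\mathbb E[\pi'(m+\gamma G)(1,G)^\top(1,G)]\succeq cI_2$ on the convex set $[-B,B]\times[0,B]$. So its inverse is Lipschitz, and

$$
|\omega-\tilde\omega|\lesssim|K_1-\tilde K_1|+\big|\sqrt{K_3}-\sqrt{\tilde K_3}\big|.
$$

We also have $|D|\lesssim|\rho|\lesssim\gamma\lesssim\sqrt{K_3}$, and $\sqrt{K_3}\,|\sqrt{K_3}-\sqrt{\tilde K_3}|\le|K_3-\tilde K_3|$. Thus $|D|\,|\omega-\tilde\omega|\lesssim\|K-\tilde K\|$. Since $\nu$ and $D/K_1^2$ are Lipschitz in $K$, this proves (16).

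### A.2 Estimating the moments

The two sample means have error $O(n^{-1/2})$. Bessel's inequality gives $\|g_j\|\lesssim1$.

**Known covariance.** Linear forms in $z$ with unit coefficient vector have bounded fourth moments, as do the $f_j$. So each half-sample estimate of $g_j$ has covariance at most $(C/n)I_p$. The halves are independent, and therefore

$$
\mathbb E\|\widehat K-K\|^2\lesssim1/n+p/n^2. \tag{17}
$$

This argument also applies to independent coordinates satisfying (7).

**Unknown covariance.** By polarization, it suffices to treat $f\in\{f_1,f_1\pm f_2\}$. Let $g=\mathbb E[zf]$ and $r=f-\mathbb Ef-\langle g,z\rangle$. We must show that $\mathbf f^\top P\mathbf f/d$ estimates $\mathbb Er^2=\operatorname{Var}(f)-\|g\|^2$ with error $O(d^{-1/2})$.

The projection $P$ is unchanged by invertible affine maps of the covariates. We may therefore use $z$ as the covariate vector, and assume that $\theta$ and $\beta$ are supported on its first $k=\min\{p,2\}$ coordinates. Let $Z_0$ consist of the constant column and these $k$ columns, and let $P_0$ project onto their orthogonal complement.

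Given $(Z_0,\mathbf f)$, the range of $P$ is a uniformly random $d$-dimensional subspace of the range of $P_0$. So $\mathbf f^\top P\mathbf f$ is $\mathbf f^\top P_0\mathbf f$ times a possibly degenerate beta variable. This variable has mean $d/(n-k-1)$ and relative variance at most $2/d$.

Next, $\mathbf f^\top P_0\mathbf f=\|\mathbf r\|^2-\mathbf r^\top(I-P_0)\mathbf r$. Since $r$ is centered and uncorrelated with $z$, we have $\mathbb E\|Z_0^\top\mathbf r\|^2\lesssim n$. On the event $Z_0^\top Z_0\succeq(n/2)I$, the subtracted term is at most $2\|Z_0^\top\mathbf r\|^2/n$. The complementary event has probability $O(1/n)$, and contributes $O(\sqrt n)$ to the expectation by Cauchy–Schwarz. Hence $\mathbf f^\top P_0\mathbf f/(n-k-1)$ estimates $\mathbb Er^2$ with mean absolute error $O(n^{-1/2})$. The beta factor adds $O(d^{-1/2})$. ∎

## Appendix B. Proof of Lemma 1

### B.1 Information in one observation

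In a one-factor model, let $q(o\mid s)$ and $q(o)$ be the conditional and marginal densities of $o$. Define

$$
\mathcal I=\int\frac{\operatorname{Var}_s\,q(o\mid s)}{q(o)}\,do,\qquad b(o)=\partial_s\log q(o\mid s)\big|_{s=0},\qquad \xi=\partial_s\log q(o\mid s)-b(o).
$$

**Lemma 4.** *For $\tau\le c$, we have $\mathcal I\lesssim\tau^2$, $\mathbb E\,b(o)^2\lesssim\tau^2$ and $\mathbb E\,\xi^2\lesssim\tau^4$.*

*Proof.* Bound the variance in $\mathcal I$ by $\mathbb E_s(q(o\mid s)-q(o\mid0))^2$. The atom $a=0$ contributes $O(\tau^2)$. For $a=1$, put $t=(y-\mu)/\sigma$. Since $\mathbb P(|s|\le2)\ge\frac34$, we have $q(o)\gtrsim e^{-0.6t^2}$. Differentiating in $s$ gives

$$
|q(o\mid s)-q(o\mid0)|\lesssim\tau|s|\,e^{-0.4t^2+C\tau^2s^2}.
$$

Integrating and using (7) proves the first bound.

Write $\pi_1=\pi$ and $\pi_0=1-\pi$. Then $b(o)=\tau_1(\log\pi_a)'(m)+a\tau_2(y-\mu)/\sigma^2$, which gives the second bound. Finally,

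$$
\xi=\tau_1\big[(\log\pi_a)'(m+\tau_1s)-(\log\pi_a)'(m)\big]-a\tau_2^2s/\sigma^2.
$$

Given $s$, the bracket has second moment $O(\tau^2s^2)$. For $|\tau_1s|\le1$, this follows from local Lipschitz continuity. For $|\tau_1s|>1$, it follows from $(\pi_a')^2\le2\|\pi''\|_\infty\pi_a$, which holds for any nonnegative function on $\mathbb R$ with bounded second derivative. This proves the third bound. ∎

### B.2 Known covariance

Let $u$ be uniform on $\{\pm p^{-1/2}\}^p$, and set $s=\langle u,z\rangle$. Relative to $Q\otimes N(0,I_p)$, one observation has likelihood ratio $L_u=q(o\mid\langle u,z\rangle)/q(o)$.

For standard normals $G_1,G_2$ that are jointly Gaussian with correlation $r$, the Hermite expansion gives $|\operatorname{Cov}(f(G_1),f(G_2))|\le|r|\operatorname{Var}f(G_1)$. Applying this for each $o$ yields $\mathbb E[L_uL_{u'}]\le1+\mathcal I|\langle u,u'\rangle|$. The mixture therefore satisfies

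$$
1+\chi^2\le\mathbb E\exp\big(n\mathcal I\,|\langle u,u'\rangle|\big),
$$

where $u'$ is an independent copy of $u$. The variable $\sqrt p\,\langle u,u'\rangle$ is $1$-sub-Gaussian. Since $p\ge n/2$, Lemma 4 gives $n\mathcal I\le Cc\sqrt p$. For small $c$, the total variation is at most $1/8$.

### B.3 Unknown covariance

Let $k=\max\{1,n-p\}\le p$, so that $\delta=k^{-1/2}$. Split a standard Gaussian vector as $(w,z')\in\mathbb R^{p-k}\times\mathbb R^k$, and set

$$
x=(w,\ z'+A^\top w),\qquad s=\langle u,z'\rangle.
$$

Under the prior, $u$ is uniform on $\{\pm k^{-1/2}\}^k$, and $A$ has independent $N(0,M^2)$ entries. Every realization satisfies Assumption A. The design is $(W,Z'+WA)$, and we let $\mathsf N$ be its law. This diffuse triangular prior is in the spirit of the Hunt–Stein argument.

**Step 1: Reduction to a projection.** Let $V\in\mathbb R^{n\times d}$ be an orthonormal basis for the orthogonal complement of the columns of $W$. Here $d=(n-p+k)_+\le2k$. Given $W$, the matrix $Z'+WA$ is equivalent to the pair

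$$
V^\top Z',\qquad (I-VV^\top)Z'+WA.
$$

Replace the second matrix by $WA$. This changes the joint law by at most $\mathbb E\min\{1,\|Z'\|_F/(M\sigma_W)\}$ in total variation, where $\sigma_W$ is the smallest positive singular value of $W$. There is no change if $W$ is empty. The bound tends to zero as $M\to\infty$, uniformly over one-factor models, and it also holds under $Q^{\otimes n}\otimes\mathsf N$.

It remains to show that, given $(o_1,\dots,o_n,W)$, the matrix $V^\top Z'$ is on average close in total variation to a standard Gaussian matrix. If $d=0$, there is nothing to prove.

**Step 2: Replacement by a Gaussian shift.** Condition also on $u$. Then

$$
V^\top Z'=(V^\top\mathbf s)u^\top+\Xi(I-uu^\top),
$$

where $\Xi$ is an independent standard Gaussian matrix. Let $\mathbf b=(b(o_i))_{i\le n}$. The conditional density of $\mathbf s$ relative to $N(\mathbf b,I_n)$ has logarithmic gradient $\boldsymbol\xi=(\xi_i)_{i\le n}$. Integrating out the orthogonal coordinates, the density of $V^\top\mathbf s$ relative to $N(V^\top\mathbf b,I_d)$ has logarithmic gradient $\mathbb E[V^\top\boldsymbol\xi\mid V^\top\mathbf s]$.

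The Gaussian log-Sobolev inequality [Gro75] states that a law with density $f$ relative to an identity-covariance Gaussian has Kullback–Leibler divergence at most $\frac12\mathbb E_f\|\nabla\log f\|^2$ from it. The matrix $W$ is independent of $(\mathbf s,o_1,\dots,o_n)$, and $\mathbb E\,VV^\top=(d/n)I$. Therefore

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(V^\top\mathbf s\mid o_1,\dots,o_n,W)\,\big\|\,N(V^\top\mathbf b,I_d)\big)\le\tfrac12\mathbb E\|V^\top\boldsymbol\xi\|^2=\tfrac d2\,\mathbb E\xi^2\lesssim k\tau^4.
$$

By Pinsker's inequality, replacing $V^\top\mathbf s$ by this Gaussian costs $O(\sqrt k\,\tau^2)$ in total variation.

**Step 3: Removal of the shift.** After the replacement, $V^\top Z'$ is $(V^\top\mathbf b)u^\top$ plus a standard Gaussian matrix. Averaging over $u$ gives

$$
1+\chi^2=\mathbb E_{u,u'}\exp\big(\|V^\top\mathbf b\|^2\langle u,u'\rangle\big)\le\exp\Big(\frac{\|V^\top\mathbf b\|^4}{2k}\Big).
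$$

So the conditional total variation from a standard Gaussian matrix is at most $\|V^\top\mathbf b\|^2/\sqrt k$. Its expectation is $d\,\mathbb Eb(o)^2/\sqrt k\lesssim\sqrt k\,\tau^2$.

Since $\sqrt k\,\tau^2\le c$, taking $c$ small and $M$ large completes the proof. ∎

## Appendix C. Proof of Theorem 3

### C.1 Necessity

For balanced links, the necessity of $p=o(n^2)$ follows from Theorem 1(b). Now take any link, and suppose that $\log p\ge c_1n$ along a subsequence, for some $c_1>0$.

Fix a small $\tau$. In the basic model, let $\alpha$ and $\omega$ be the mean and variance of $s$ given $a=1$. Let $\tilde s$ have the law of $(s-\alpha)/\sqrt\omega$ given $a=1$. By Section 4.3, it satisfies (7) for small $\tau$. Consider the second one-factor model

$$
\eta=m_\tau,\qquad y=\tau\alpha+\tau\sqrt\omega\,\tilde s+\epsilon.
$$

It has the same $Q$ as the basic model, but its mean is $\tau\alpha\asymp\tau^2$.

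Let half of the covariates be standard normal, and let the others have the law of $\tilde s$. In each model, place the factor at a uniformly chosen coordinate of the appropriate type. Take as reference the law under which the $o_i$ are independent of the design. Likelihood ratios for distinct coordinates have inner product one, so each mixture satisfies

$$
\chi^2\le\frac{(1+\mathcal I)^n}{\lfloor p/2\rfloor}\le\frac{e^{Cn\tau^2}}{\lfloor p/2\rfloor}.
$$

For $C\tau^2<c_1$, this tends to zero along the subsequence. The means differ by a fixed amount, so the risk does not tend to zero.

### C.2 Sufficiency

Let $\eta^{(j)}=\eta-\beta_jz_j$ and $y^{(j)}=y-\theta_jz_j$. These are independent of $z_j$. Expanding around them gives

$$
\begin{aligned}
g_{1,j}&=\beta_j\,\mathbb E\pi'(\eta)+O(\beta_j^2),\\
g_{2,j}&=\theta_j\,\mathbb E\pi(\eta)+\beta_j\,\mathbb E[\pi'(\eta)y]+O(\beta_j^2+|\beta_j\theta_j|).
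\end{aligned} \tag{18}
$$

Fix $\zeta\in(0,1)$ and put $B'=8B^2/\zeta$. We construct an estimator with risk at most $8\zeta+o(1)$.

**Step 1: Weak confounders.** Call a model *$\varepsilon$-weak* if it is as in Theorem 3, with three changes:

- The coefficients satisfy $\|\theta\|_\infty,\|\beta\|_\infty\le\varepsilon$.
- The bound on $|\mu|$ and $|m|$ is $B'$.
- Centered perturbations, bounded by $\varepsilon$ and independent of $(z,\epsilon)$, may be added to $y$ and $\eta$.

Form $\psi$ from the unperturbed parameters, and define $\Psi$ with $B'$ in place of $B$.

Along any sequence of such models with $\varepsilon\to0$ and $\psi$ convergent, Lyapunov's central limit theorem shows that $(y,\eta)$ converges to the corresponding Gaussian pair. These pairs are uniformly sub-Gaussian. Hence $(\mathbb E[ay^k]/k!)_k$ converges in $\ell^2$, and the expectations in (18) converge. The remainders in (18) have Euclidean norm $O_{B'}(\varepsilon)$. The true values of $T$ and $K$ therefore approach $T(\psi)$ and $K(\psi)$ as $\varepsilon\to0$, uniformly over $\varepsilon$-weak models.

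For an unbalanced link, use $\widehat\mu_{\rm free}$, together with (11) and the variance bound in (4). For a balanced link with $p=o(n^2)$, use $\widehat\mu_{\rm mom}$, together with (16) and (17). In either case, we can fix $\varepsilon>0$ with the following property. For every $\kappa>0$ and all large $n$, the estimator has risk at most $\zeta$ in every $\varepsilon$-weak model, given at least $\kappa n$ observations.

**Step 2: Screening.** Return to the original model. We have

$$
g_{1,j}=\beta_j\,\mathbb E\Big[z_j^2\int_0^1\pi'(\eta^{(j)}+t\beta_jz_j)\,dt\Big].
$$

Restricting to $|z_j|,|\eta^{(j)}|\le C$ shows that the expectation is at least $c$. Combining this with (18) and $\mathbb E\pi(\eta)\ge c$ gives

$$
|\theta_j|+|\beta_j|\le C_1(|g_{1,j}|+|g_{2,j}|).
$$

On the first $\lfloor n/2\rfloor$ units, estimate $g_1$ and $g_2$ by the pair averages of Section 2.2. The summands have sub-exponential entries and $\log p=o(n)$. By Bernstein's inequality, the sup-norm errors tend to zero in probability, uniformly over the model class. Let

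$$
S=\{j:\ |\widehat g_{1,j}|+|\widehat g_{2,j}|\ge\varepsilon/(2C_1)\}.
$$

With probability tending to one, all coefficients outside $S$ are at most $\varepsilon$ in absolute value. Since $\|g_1\|,\|g_2\|\lesssim1$, we then also have $|S|\le k_0:=C/\varepsilon^2$. Condition on a first half for which both statements hold. The final estimator is bounded by $B'$, so the remaining event contributes $o(1)$ to its risk.

**Step 3: Stratification.** Partition $\mathbb R^S$ into cubes of side $\varepsilon/(B\sqrt{k_0})$. Group the remaining $n_2\ge n/2$ units by the cube $J$ that contains $(\Sigma^{-1/2}x)_S$. Put $\mu_J=\mathbb E[y\mid J]$ and $m_J=\mathbb E[\eta\mid J]$. Then $\mathbb E\mu_J=\mu$ and $\mathbb E(\mu_J^2+m_J^2)\le4B^2$.

Given the cube labels, the units in a cube with $|\mu_J|,|m_J|\le B'$ are independent draws from an $\varepsilon$-weak model with covariates $z_{S^c}$. Apply the estimator of Step 1 in each occupied cube, obtaining $\widehat\mu_J\in[-B',B']$. With $n_J$ the number of units in cube $J$, return

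$$
\widehat\mu=\sum_J\frac{n_J}{n_2}\,\widehat\mu_J.
$$

The average $\sum_J(n_J/n_2)\mu_J$ has error $O(n^{-1/2})$. It remains to bound $\mathbb E\sum_J(n_J/n_2)|\widehat\mu_J-\mu_J|$.

Cubes with $\max\{|\mu_J|,|m_J|\}>B'$ contribute at most $2\,\mathbb E(\mu_J^2+m_J^2)/B'\le\zeta$. In any other cube, the error is at most $2B'$. By Chebyshev's inequality, some family of at most $N_0$ cubes has probability at least $1-\zeta/B'$, where $N_0$ depends on neither $n$ nor the model. Put $\kappa=\zeta/(B'N_0)$. The other cubes then contribute as follows.

- Those outside the family contribute at most $2\zeta$.
- Those inside it with fewer than $\kappa n$ units contribute at most $4\zeta$.
- The rest contribute at most $\zeta$, by Step 1.

Thus $\limsup_n R_{\rm ind}(n,p)\le8\zeta$. Since $\zeta$ was arbitrary, the proof is complete. ∎
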